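# THE SAFETY CEILING OF SOFTMAX GRADIENT BANDITS UNDER RARE ACTION MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Softmax gradient bandits have logarithmic expected regret up to a known learning-rate ceiling $\eta_c$, provided every arm is always available. We determine how far this proviso can be relaxed. Consider $K\ge4$ IID arms with a unique best arm, bounded reward residuals, a gap floor, and predictable rates in a fixed positive interval. On a few *masked* rounds, the softmax and its update are restricted to a subset of the arms. Regret is charged only on the other rounds. Put $\gamma=\binom{K-2}{2}$. If $O(t^\alpha)$ of the first $t$ rounds are masked, where $0<\alpha<1$, the exact ceiling for class-uniform logarithmic regret is $(1-\gamma\alpha)\eta_c$, endpoint included. In particular, no rate is safe once $\alpha\ge1/\gamma$. For rate intervals strictly below $\eta_c$, the worst-case regret with $B$ masked rounds is $\Theta(\log T+\min\{T,B^\gamma\})$. The polynomial term is forced by an oblivious schedule on every instance with distinct means, under every admissible rule for the rate and baseline.

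## 1 INTRODUCTION

The softmax gradient bandit converges almost surely at any constant learning rate (Mei et al., 2024; Robertson et al., 2025), but its expected regret can be polynomial (Baudry et al., 2025). Anonymous (2026) locates the transition. Over a class with bounded residuals and a gap floor, regret is uniformly logarithmic exactly when the rates stay at or below an explicit ceiling $\eta_c$. That guarantee survives arbitrary predictable choices of the rate and baseline.

We ask whether it also survives predictable choices of the action set. When an action is unavailable, the standard practice is to remove it from the softmax and apply the usual update (Chandak et al., 2020; Huang & Ontañón, 2020). An occasional round of this kind looks harmless. No reward is altered, the gradient is unbiased for the arms on offer, and the best arm's logit never decreases in expectation. Nevertheless, the cost of these rounds is a power of their number, and the exponent $\gamma=\binom{K-2}{2}$ is quadratic in the number of arms.

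**Contributions.** All results concern $K\ge4$ arms, bounded residuals, and rates in a fixed positive interval on every round.

- **The exact ceiling under a growing budget.** With $O(t^\alpha)$ masked rounds, $0<\alpha<1$, the class-uniform ceiling is $(1-\gamma\alpha)\eta_c$ and equality is safe. When this ceiling is positive, we also find the worst-case regret exponent between it and $\eta_c$ (Section 4).
- **The exact price of a fixed budget.** Strictly below $\eta_c$, the worst-case regret with $B$ masked rounds is $\Theta(\log T+\min\{T,B^\gamma\})$. For ten arms the exponent is 28. Moving to a smaller fixed rate interval does not lower it (Section 5).
- **Where typical paths fail.** If $\gamma\alpha<1$, regret is almost surely logarithmic strictly below $\eta_c$, even where its mean is polynomial. If $\gamma\alpha>1$ and the means are distinct, a schedule can prevent the best arm from ever being pulled, with positive probability (Section 6).

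**The mechanism behind the exponent.** The following heuristic guides the proofs. The logits sum to zero, and $n$ comparisons of two arms separate their logits by about $\log n$. So $B$ masked rounds can arrange arms $3,\dots,K$ in a staircase with steps $\log B$. Meanwhile the ordinary rounds lift the runner-up, arm 2, a height $\log t$ above arm 3. Since $1+2+\dots+(K-3)=\gamma$, conservation gives
$$\theta_1+(K-1)\theta_3+\log t\approx\gamma\log B.$$
The best arm, arm 1, stays unsampled while $\theta_1\lesssim\theta_3$, that is, while $K\theta_1\lesssim\gamma\log B-\log t$. Until time $B^\gamma$ this requires no bad luck. Afterwards it requires a fluctuation of probability about $(B^\gamma/t)^{\eta_c/\eta}$.

## 2 MODEL AND THE AVAILABILITY QUESTION

There are $K\ge4$ arms with independent IID reward streams and means $\mu_i$. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. In round $t\ge0$, the history $\mathcal F_t$ determines a nonempty *menu* $S_t\subseteq[K]$, a rate $\eta_t$ and a baseline $b_t$. The learner draws $I_t\sim p_t$, receives a fresh reward $Y_t$ from that arm, and updates:
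$$p_{i,t}=\frac{e^{\theta_{i,t}}\mathbf 1\{i\in S_t\}}{\sum_{j\in S_t}e^{\theta_{j,t}}},\qquad \theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t).\tag{1}$$
The initial vector $\theta_0$ is deterministic. The logit sum is conserved, and we normalize it to zero.

**Rewards and control.** We use the class $\mathcal C_K(\Delta,M)$ of Anonymous (2026), where $0<\Delta\le M$. It requires $\Delta_i\ge\Delta$ for $i>1$, and that every arm's next reward lies within $M$ of $b_t$ almost surely. A *controller* is a predictable rule choosing such baselines and rates $\eta_t\in[\eta_-,\eta_+]$, where $0<\eta_-\le\eta_+<\infty$. With $d=\Delta/M$, the function
$$\psi_d(s)=\cosh s+(1-d)\sinh s-1-s$$
has one positive root $s_*$ and is negative on $(0,s_*)$. The ceiling without masks is $\eta_c=s_*/(KM)$.

**Masks and regret.** A round is *full* if $S_t=[K]$ and *masked* otherwise. Let $N_T$ count the masked rounds before $T$. Define
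$$\widehat R_T=\sum_{t<T}\mathbf 1\{S_t=[K]\}\Delta_{I_t},\qquad R_T=\mathbb E\widehat R_T.$$
Upper bounds allow menus that depend on the history. Lower bounds use *oblivious* schedules, which are random, independent of the learner and the rewards, and revealed one round at a time.

Let $\mathcal M(\alpha,B)$ be the set of menu rules with $N_t\le Bt^\alpha$ for all $t\ge1$. The interval $[\eta_-,\eta_+]$ is *$\alpha$-safe* if, for each $B\ge1$, one constant $C$ gives $R_T\le C\log(e+T)$ for all $T$, all of $\mathcal C_K(\Delta,M)$, all controllers and all of $\mathcal M(\alpha,B)$.

Table 1: Scope of the results, with $K\ge4$, $0<\alpha<1$ and $\gamma=\binom{K-2}{2}$.

| Result | Masked rounds | Rates and instances | Conclusion |
|---|---|---|---|
| Thm. 1 | $O(t^\alpha)$ | Any interval; whole class | Ceiling $(1-\gamma\alpha)\eta_c$ |
| Thm. 2(a) | At most $B$ | $\eta_+<\eta_c$; whole class | $O(\log T+\min\{T,B^\gamma\})$ |
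| Thm. 2(b) | At most $B$ | Any interval; distinct means | A schedule forces $\Omega(\min\{T,B^\gamma\})$ |
| Thm. 3(a) | $O(t^\alpha)$, $\gamma\alpha<1$ | $\eta_+<\eta_c$; whole class | $\widehat R_T=O(\log T)$ a.s. |
| Thm. 3(b) | $O(t^\alpha)$, $\gamma\alpha>1$ | Any interval; distinct means | A schedule forces linear regret |

## 3 RELATION TO PRIOR WORK

**Regret with all arms available.** Lattimore (2026b) bounds regret for horizon-dependent rates. Lattimore (2026a) gives a lower bound in a diffusion model where the number of arms grows with the horizon. Jia & Ouyang (2026) prove logarithmic regret for small constant rates using products over subsets of arms. Anonymous (2026), the closest work, sharpens their condition to $\eta_+\le\eta_c$. These analyses absorb the interaction between two suboptimal arms into a negative drift supplied by the best arm. That drift is absent when the best arm is masked.

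**Changing action sets.** In sleeping bandits, a confidence-bound algorithm has logarithmic regret for arbitrary availability (Kleinberg et al., 2010). Our lower bounds therefore reflect the update (1), and no statistical obstruction is involved. Chandak et al. (2020) prove that gradients vanish under stochastic action sets and decreasing step sizes. Huang & Ontañón (2020) show that masking gives a valid policy gradient. Shared parameters are known to cause failures in other settings, including linear features (Lin et al., 2025) and *unmasked* training with invalid actions (Zabounidis et al., 2026). The last work also uses conservation of the logit sum. We know of no earlier regret bound for (1) in terms of the number of masked rounds.

**What is borrowed.** The subset products are due to Jia & Ouyang (2026). Lemma 4 adapts the binary inequality and face decomposition of Anonymous (2026), and Appendix B uses that paper's reward tilt and hard instance. We also use quadratic smoothing of a maximum (Nesterov, 2005) and the Garsia–Neveu stopping argument (see Dellacherie & Meyer, 1982). Comparing iterates with a logarithmically growing path follows Soudry et al. (2018). The new ingredients are the budget-dependent layer weights and the staircase construction that matches them.

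## 4 THE SAFETY BOUNDARY UNDER MASKS

**Theorem 1 (Exact ceiling).** *Fix $K\ge4$, $M$, $\Delta$, $\theta_0$ and $0<\alpha<1$. The interval $[\eta_-,\eta_+]$ is $\alpha$-safe if and only if*
$$\eta_+\le(1-\gamma\alpha)\eta_c .$$
*Suppose $\gamma\alpha<1$ and $\beta:=1-(1-\gamma\alpha)\eta_c/\eta_+>0$. For each $\beta'<\beta$, there are an instance in $\mathcal C_K(\Delta,M)$, a number $B$ and an oblivious schedule in $\mathcal M(\alpha,B)$ such that rate $\eta_+$ and baseline zero give $R_T\ge T^{\beta'}$ for all large $T$. If also $\eta_+<\eta_c$, then for each $B$ the bound $R_T=O(T^\beta)$ holds uniformly over the class, the controllers and $\mathcal M(\alpha,B)$.*

Thus $\eta_c$ itself is unsafe for every $\alpha>0$. A rate $\eta<\eta_c$ tolerates exactly the exponents $\alpha\le(1-\eta/\eta_c)/\gamma$.

**Proof idea.** Suppose at most $B$ rounds are masked. We weight the product of odds over a set $A$ of suboptimal arms by $B^{\binom{|A|}{2}}$, up to a geometric factor. These weights are log-convex in $|A|$. As a result, a dominant set is separated from the other suboptimal arms by a logit gap of about $\log B$. Each masked round then inflates the potential by a factor $1+O(1/B)$, and all of them together cost a constant. A tail estimate with no logarithmic loss gives the endpoint (Appendix A).

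For necessity, we show that the logits follow the staircase while a change of measure pushes arm 1 down (Appendix B).

## 5 THE PRICE OF A FIXED BUDGET

**Theorem 2 (Exact budget exponent).** *Let $K\ge4$ and $B,T\ge1$.*

*(a) If $\eta_+<\eta_c$ and $N_T\le B$, then throughout $\mathcal C_K(\Delta,M)$,*
$$R_T\le C\big(\log(e+T)+\min\{T,B^\gamma\}\big),$$
*where $C$ depends only on $K,M,\Delta,\eta_\pm,\theta_0$.*

*(b) Fix any rate interval, any $\theta_0$ and any instance in the class with distinct means. There is $c>0$ such that, for all $B$ and $T$, some oblivious schedule with at most $B$ masked rounds forces*
$$R_T\ge c\min\{T,B^\gamma\}$$
*for every controller.*

Without masks, a constant rate $\eta<\eta_c$ has $R_T/\log T\to(K-1)/(K\eta)$ (Anonymous, 2026, Corollary 3). Both terms in (a) are therefore necessary.

## 6 WHEN TYPICAL PATHS FAIL

**Theorem 3 (Pathwise threshold).** *Let $K\ge4$ and $0<\alpha<1$.*

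*(a) Suppose $\gamma\alpha<1$ and $\eta_+<\eta_c$. For every instance in the class, every controller and every rule in any $\mathcal M(\alpha,B)$, almost surely $p_{1,t}\to1$ along the full rounds and $\widehat R_T=O(\log T)$.*

*(b) Suppose $\gamma\alpha>1$. Fix any rate interval, any $\theta_0$ and any instance in the class with distinct means. There are $c>0$, $B$ and an oblivious schedule in $\mathcal M(\alpha,B)$ such that, for every controller, arm 1 is never pulled with probability at least $c$. In particular $R_T=\Omega(T)$.*

For $\gamma\alpha<1$, masks thus create a whole band of rates, $(1-\gamma\alpha)\eta_c<\eta<\eta_c$, in which regret is logarithmic on almost every path and can be polynomial in expectation.

## 7 DISCUSSION AND LIMITATIONS

The guarantee of Anonymous (2026) extends to a polynomial number of masked rounds, but the admissible exponent is below $1/\gamma\approx2/K^2$ at every rate. The lower bounds need the rate floor to apply on masked rounds. A learner that skips those updates runs the unmasked process and keeps the ceiling $\eta_c$.

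The results concern orders of growth for fixed model parameters. The lower-bound constants are not optimized and can be very small. We do not treat $K=3$ or give matching upper exponents for $\eta_+\ge\eta_c$. The pathwise behavior at $\gamma\alpha=1$ and the leading coefficient at the new ceiling also remain open.

## A UPPER BOUNDS FOR ARBITRARY MENUS

Throughout this appendix $\kappa:=\eta_c/\eta_+>1$. Positive constants $c,C$ may change between lines and depend only on $K,M,\Delta,\eta_\pm,\theta_0$. We write $\delta Z=Z_{t+1}-Z_t$ and often omit $t$. Logit increments are bounded, so all finite-horizon expectations below exist.

Put $q=1-p_1$ and $g=p_1q$, and define
$$G_T=\sum_{t<T}g_t,\qquad H_{s,T}=\sum_{s\le t<T}\mathbf 1\{S_t=[K]\}q_t^2.$$
Since $q=g+q^2$ and $\Delta_i\le2M$,
$$R_T\le2M(\mathbb EG_T+\mathbb EH_{0,T}).\tag{2}$$
For any menu and any predictable vector $v$, the pairwise formula for covariance gives
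$$\mathbb E_t\langle v,\delta\theta\rangle=\eta_t\sum_{i<j}p_ip_j(\mu_i-\mu_j)(v_i-v_j),\qquad \mathbb E_t\langle v,\delta\theta\rangle^2\le C\sum_{i<j}p_ip_j(v_i-v_j)^2.\tag{3}$$

### A.1 DRIFT OF ONE SUBSET PRODUCT

We use inequality (10) of Anonymous (2026). If $Z_1,Z_2\in[-M,M]$ and $\mathbb EZ_1-\mathbb EZ_2\ge\Delta$, then for $x\in[0,1]$ and $\lambda>0$,
$$(1-x)\mathbb Ee^{-\lambda xZ_1}+x\mathbb Ee^{\lambda(1-x)Z_2}-1\le x(1-x)\psi_d(\lambda M).\tag{4}$$
We recall the argument. Convexity reduces the claim to $\pm M$-valued laws. The left side is then affine in the means, and is largest at $M(1,1-d)$ or $M(d-1,-1)$. Replacing $x$ by $1-x$ exchanges these cases. In the first, with $s=\lambda M$, the left side is $x(1-x)$ times
$$-ds+\sum_{k\ge2}\frac{s^k}{k!}\big[(-1)^kx^{k-1}+a_k(1-x)^{k-1}\big],$$
where $a_k=1$ for even $k$ and $a_k=1-d$ for odd $k$. Each bracket is at most $a_k$, which gives (4).

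Let $\mathcal I=\{2,\dots,K\}$. For $A\subseteq\mathcal I$ put
$$h_A=\prod_{i\in A}e^{\theta_i-\theta_1},\qquad D_A=\delta\log h_A,\qquad P_A=\sum_{i\in A}p_i,\qquad \bar P_A=q-P_A.$$
Then $h_{\mathcal I}=e^{-K\theta_1}$ and $|D_A|\le D:=K\eta_+M$. By (3),
$$\mathbb E_tD_A^2\le C(g+P_A\bar P_A).\tag{5}$$
Fix $r_+$ with $\kappa<r_+<K\kappa/(K-1)$.

**Lemma 4.** *For every menu, every nonempty $A\subseteq\mathcal I$ and $r\in\{1,r_+\}$,*
$$\mathbb E_te^{rD_A}-1\le-cg+Cg\,\mathbf 1\{r=r_+,\,A=\mathcal I\}+CP_A\bar P_A.$$
*Moreover $\mathbb E_t\delta h_{\mathcal I}\le-cg\,h_{\mathcal I}$, and $h_{\mathcal I}^\kappa$ is a supermartingale.*

*Proof.* Let $a=|A|$. Then $D_A=\eta_t(Y_t-b_t)(v_{I_t}-\langle v,p\rangle)$, where $v$ equals $-a$, $1$ and $0$ on the groups $\{1\}$, $A$ and $\mathcal I\setminus A$. Hold the conditional residual law of each group fixed. For a suboptimal group of probability zero, use the law of any suboptimal arm.

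Now $\mathbb E_te^{rD_A}-1$ is a function $f(x,y)$ of $(x,y)=(P_A,\bar P_A)$. It is built from moment generating functions of bounded variables, with affine weights and arguments. Hence $|f_{xy}|\le C$ on the probability triangle. As $f(0,0)=0$, we get $f(x,y)\le f(x,0)+f(0,y)+Cxy$.

Apply (4) on both edges, and use $x(1-x)=p_1x+xy$ and its analogue for $y$. For $1\le r\le r_+$,
$$f(x,y)\le p_1x\,\psi_d\big(r(a+1)\eta_tM\big)+p_1y\,\psi_d(ra\eta_tM)+Cxy.$$
Recall that $s_*=K\kappa\eta_+M$. For $r\in\{1,r_+\}$, both arguments lie in a compact subset of $(0,s_*)$ unless $r=r_+$ and $A=\mathcal I$. This proves the first claim. For $A=\mathcal I$ we have $y=0$, and the choices $r=1$ and $r=\kappa$ give the others. □

### A.2 THE BEST ARM'S ACTIVITY IS LOGARITHMIC

**Lemma 5.** *For arbitrary menus, $T\ge1$ and $v\ge0$, we have $\mathbb P(G_T>C(\log T+v))\le Ce^{-v}$.*

*Proof.* In every menu,
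$$p_ip_j\le e^{\theta_j-\theta_i}.\tag{6}$$
Indeed, the left side is zero unless both arms are offered, and then $p_j=p_ie^{\theta_j-\theta_i}$.

For all $A\subseteq[K]$ set $y_A=T^{-|A|(K-|A|)/2}\exp(\sum_{i\in A}\theta_i)$, and let $W=\sum_Ay_A^2$. For $i\in A$ and $j\notin A$,
$$y_A^2\,e^{\theta_j-\theta_i}=y_{A\cup j}\,y_{A\setminus i}/T\le W/T.$$
By (3) and bounded increments, $\mathbb E_t\delta(y_A^2)\le Cy_A^2\sum_{i\in A,j\notin A}p_ip_j\le CW/T$. Thus $\mathbb EW_T\le(1+C/T)^TW_0\le C$. The term $A=\{1\}$ gives $\mathbb Ee^{2\theta_{1,T}}\le CT^{K-1}$.

By Lemma 4, $h_{\mathcal I,t}e^{cG_t}$ is a supermartingale, so $\mathbb Ee^{cG_T-K\theta_{1,T}}\le C$. Markov's inequality applied to these two estimates finishes the proof. □

### A.3 A POTENTIAL WEIGHTED BY THE BUDGET

Suppose $N_T\le B$ with $B\ge1$. For $\sigma>0$ define
$$x_A=\sigma^{|A|}B^{\binom{|A|}{2}}h_A,\qquad X=\max_{A\ne\varnothing}x_A,$$
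so that $x_\varnothing=1$.

**Lemma 6.** *There is a constant $\sigma_0\ge1$ with the following property. For $\sigma\ge\sigma_0/B$, $r\in\{1,r_+\}$ and stopping times $\tau\le\tau'\le T$,*
$$\mathbb E_\tau\Big[X_{\tau'}^r+\sum_{\tau\le t<\tau'}X_t^rg_t\Big]\le C\Big(1+X_\tau^r+\mathbf 1\{r=r_+\}\,\mathbb E_\tau\sum_{\tau\le t<\tau'}x_{\mathcal I,t}^rg_t\Big).\tag{7}$$
*In particular,*
$$\mathbb E_\tau H_{\tau,T}\le C(1+X_\tau)/\sigma.\tag{8}$$

*Proof. Cross terms.* Take $i\in A$ and $j\in\mathcal I\setminus A$. In a full round,
$$p_j=p_1\frac{x_{A\cup j}}{\sigma B^{|A|}x_A}\le\frac{p_1X}{\sigma_0x_A}.\tag{9}$$
In any round, (6) gives
$$p_ip_j\le\frac{x_{A\cup j}\,x_{A\setminus i}}{Bx_A^2}\le\frac{X(1+X)}{Bx_A^2}.\tag{10}$$
Both bounds are useful when $x_A$ is comparable to $X$. We therefore choose a potential that ignores all other sets.

*Smoothing.* For $L\ge1$, let
$$\Phi=\max_\pi\Big\{\sum_A\pi_A\log x_A-\frac L2\|\pi\|^2\Big\},$$
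where $\pi$ ranges over probability vectors on nonempty subsets of $\mathcal I$. Then $\log X-L/2\le\Phi\le\log X$. The maximizer has the form $\pi_A=(\log x_A-\vartheta)_+/L$. Its entries are at most one, so $\pi_A>0$ implies $x_A\ge e^{-L}X$. Consequently both $\pi$ and the next round's maximizer $\pi'$ are supported on the predictable family
$$\mathcal N=\{A\ne\varnothing:x_A\ge e^{-L-2D}X\}.$$
Strong concavity of the objective gives
$$\delta\Phi\le\sum_A\pi'_AD_A-\frac L2\|\pi'-\pi\|^2\le\sum_A\pi_AD_A+\frac1{2L}\sum_{A\in\mathcal N}D_A^2.$$
By boundedness and Jensen's inequality, $e^{r\delta\Phi}\le\sum_A\pi_Ae^{rD_A}+(C/L)\sum_{\mathcal N}D_A^2$. Lemma 4 and (5) now yield
$$\mathbb E_te^{r\delta\Phi}-1\le-cg+\frac CLg+C\mathbf 1\{r=r_+\}\pi_{\mathcal I}g+C\sum_{A\in\mathcal N}P_A\bar P_A,\tag{11}$$
with $c,C$ independent of $L,\sigma,B$.

*Choice of constants.* First fix $L$ so that $C/L\le c/3$. Next use (9) to fix $\sigma_0$ so that the last term of (11) is at most $cg/3$ in full rounds. In masked rounds, (10) bounds that term by $C(1+1/X)/B$.

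Put $V=e^{r\Phi}$, which is comparable to $X^r$. We have $\pi_{\mathcal I}V\le Cx_{\mathcal I}^r$ and $X^{r-1}\le1+X^r$. Hence, for a constant $C_1$,
$$\mathbb E_t\delta V\le-cX^rg+C\mathbf 1\{r=r_+\}x_{\mathcal I}^rg+\frac{C_1}B(1+V)\mathbf 1\{S_t\ne[K]\}.$$
Multiplying $1+V_t$ by $(1+C_1/B)^{-N_t}$ removes the last term. This factor lies in $[e^{-C_1},1]$ for $t\le T$, so optional stopping proves (7).

Finally, in a full round the singletons give $X\ge\sigma q/(Kp_1)$, and so $q^2\le KXg/\sigma$. Thus (7) with $r=1$ implies (8). □

**Proof of Theorem 2(a).** Take $\sigma=\sigma_0/B$. For nonempty $A$,
$$x_A/\sigma=\sigma_0^{|A|-1}B^{\binom{|A|-1}{2}}h_A .$$
Since $|A|\le K-1$ and $\gamma\ge1$,
$$(1+X_0)/\sigma\le CB^\gamma.\tag{12}$$
Combine (2), Lemma 5, (8) and the trivial bound $H_{0,T}\le T$. □

### A.4 THE TAIL OF SQUARE OCCUPANCY

**Lemma 7.** *If $N_T\le B$ with $B\ge1$, then $\mathbb P(H_{0,T}>v)\le C(B^\gamma/v)^\kappa$ for all $v>0$.*

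*Proof.* Keep $\sigma=\sigma_0/B$, and write $r=r_+$, $x_t=x_{\mathcal I,t}$ and $\bar x=1+X_0$. By Lemma 4, $x_t$ visits $[v,2v)$ with probability at most $(\bar x/v)^\kappa$. From the first visit onward, the conditional expectation of $\sum x_tg_t$ is at most $2v/c$. Therefore
$$\mathbb E\sum_{t<T}x_t^rg_t\mathbf 1\{v\le x_t<2v\}\le Cv^{r-\kappa}\bar x^\kappa.$$
Fix $w\ge\bar x$ and sum this over $v=w/2,w/4,\dots$. Apply (7) from time zero until $X_t$ first reaches $w$, or until $T$. This gives
$$w^r\,\mathbb P\big(\max_{t\le T}X_t\ge w\big)\le C(\bar x^r+w^{r-\kappa}\bar x^\kappa)\le Cw^{r-\kappa}\bar x^\kappa.$$
Let $Z=C(1+\max_{t\le T}X_t)/\sigma$, with the constant from (8). The last display and (12) show that $\mathbb P(Z>v)\le C(B^\gamma/v)^\kappa$ for all $v>0$.

Write $H=H_{0,T}$, and let $\tau$ be the first $t<T$ with $H_{0,t+1}>v$, or $T$ if there is none. This is a stopping time because $H_{0,t+1}$ is $\mathcal F_t$-measurable. By (8), $\mathbb E(H-v)_+\le\mathbb E[Z;H>v]$. Split this expectation according to whether $Z\le\epsilon v$, where $\epsilon=2^{-\kappa-1}$. Since $\kappa>1$, integrating the tail of $Z$ gives
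$$\mathbb P(H>2v)\le\epsilon\,\mathbb P(H>v)+C(B^\gamma/v)^\kappa.$$
The quantity $Q=\sup_vv^\kappa\mathbb P(H>v)$ is finite because $H\le T$. It satisfies $Q\le Q/2+CB^{\gamma\kappa}$, which proves the lemma. □

### A.5 SUFFICIENCY IN THEOREM 1, AND THEOREM 3(a)

Assume $\gamma\alpha<1$ and $\kappa>1$. Both follow from $\eta_+\le(1-\gamma\alpha)\eta_c$. Consider a rule in $\mathcal M(\alpha,B)$, and let constants also depend on $\alpha$ and $B$. Put $\epsilon=(1-\gamma\alpha)/3$, and let $T$ be a large power of two. At most $B_T=B(2T)^\alpha$ rounds before $2T$ are masked.

Let $\tau$ be the first full round before $T$ with $q_t\le T^{\epsilon-1}$, and let $F_T$ be the event that there is none. On $F_T$, each of the at least $T/2$ full rounds before $T$ has $q_t\ge1/2$ or $g_t\ge T^{\epsilon-1}/2$. So $H_{0,T}\ge T/16$ or $G_T\ge T^\epsilon/8$. Lemmas 5 and 7 give
$$\mathbb P(F_T)\le CT^{-\kappa(1-\gamma\alpha)}.\tag{13}$$

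Off $F_T$, apply Lemma 6 with horizon $2T$, budget $B_T$ and the new parameter $\sigma=T^\epsilon$. For $A\subseteq\mathcal I$ we have $\binom{|A|}2\le|A|(K-2)/2\le|A|\gamma$, because $K\ge4$. Hence for large $T$,
$$x_{A,\tau}\le\big(2T^{2\epsilon-1}B_T^\gamma\big)^{|A|}\le(CT^{-\epsilon})^{|A|}\le1.$$
By (8),
$$\mathbb E[H_{T,2T};F_T^c]\le CT^{-\epsilon}.\tag{14}$$

Together, (13) and (14) give $\mathbb EH_{T,2T}\le CT^{-\epsilon}+CT^{1-\kappa(1-\gamma\alpha)}$. Sum over powers of two and use (2) and Lemma 5. The regret is $O(\log(e+T))$ when $\kappa(1-\gamma\alpha)\ge1$, including equality, and $O(T^\beta)$ otherwise.

The bounds (13) and (14) are summable over powers of two. So almost surely $F_T$ occurs finitely often and $H_{0,\infty}<\infty$. In particular $q_t\to0$ along full rounds. Lemma 5 and Borel–Cantelli give $G_T=O(\log T)$ almost surely. The number of suboptimal pulls in full rounds has compensator at most $G_T+H_{0,T}$. Lévy's conditional Borel–Cantelli lemma then gives $\widehat R_T=O(\log T)$. □

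## B LOWER BOUNDS FROM A LOGIT STAIRCASE

Label the arms so that $\mu_1>\dots>\mu_K$. The rate interval is now arbitrary. Constants may also depend on the instance and on $\alpha$, but not on the controller.

### B.1 TWO MODES AND THEIR TARGET PATHS

The construction has two modes, each with a set $\mathcal E$ of directed edges.

*Frozen mode.* We work under the true law $\mathbb P$, with $\mathcal E=\{(j,j+1):2\le j<K\}$ and $\nu=\mu$.

*Tilted mode.* Here $\gamma\alpha<1$, the rate is a constant $\eta$, and the baseline is zero. For $\varepsilon\in(0,1)$, arm 1 pays $M$ with probability $(d+\varepsilon)/2$ and $-M$ otherwise. Arm $j\ge2$ always pays $-M+\varepsilon M/(j-1)$. This is the hard instance of Anonymous (2026) with its ties broken, and it lies in $\mathcal C_K(\Delta,M)$. The function
$$F(\lambda)=\mathbb Ee^{-\lambda Y^{(1)}}-1+\lambda\mu_2=\psi_d(\lambda M)-\varepsilon\big(\sinh(\lambda M)-\lambda M\big)$$
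is strictly convex, has $F(0)=0$ and $F'(0)=-\Delta$, and tends to infinity. Let $\lambda$ be its positive root. Then $F'(\lambda)>0$, and $\lambda\to s_*/M=K\eta_c$ as $\varepsilon\to0$.

Define $\mathbb Q$ by multiplying the conditional law of $(I_t,Y_t)$ in every round by
$$\frac{\exp(-\lambda Y_t\mathbf 1\{I_t=1\})}{1-\lambda\mu_2p_{1,t}}.\tag{15}$$
This has conditional mean one because $F(\lambda)=0$, and it is bounded above and away from zero. The law of the menus is unchanged. Put $\nu_1=\mathbb E[Y^{(1)}e^{-\lambda Y^{(1)}}]$ and $\nu_j=\mu_j$ for $j\ge2$. Then $\nu_2-\nu_1=F'(\lambda)>0$. In this mode we work under $\mathbb Q$ and add the edge $(2,1)$ to $\mathcal E$.

In both modes $\nu_i>\nu_j$ for every $(i,j)\in\mathcal E$. There is also a predictable $\omega_t\in[c,C]$ such that
$$\mathbb E_t\langle v,\delta\theta\rangle=\omega_t\sum_{i<j}p_ip_j(\nu_i-\nu_j)(v_i-v_j),\qquad\mathbb E_t\langle v,\delta\theta\rangle^2\le C\sum_{i<j}p_ip_j(v_i-v_j)^2.\tag{16}$$
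It equals $\eta_t$ in frozen mode and $\eta/(1-\lambda\mu_2p_{1,t})$ in tilted mode.

**The target.** Let $m(u)=\min\{u,\Lambda+\alpha u\}$ for $u\ge0$. In frozen mode $\Lambda\ge0$ is arbitrary, and no constant will depend on it. In tilted mode $\Lambda=0$. Define the zero-sum vector $\theta^*(u)$ by
$$\theta_2^*-\theta_3^*=u,\qquad\theta_j^*-\theta_{j+1}^*=m(u)\quad(3\le j<K),$$
with $\theta_1^*=0$ in frozen mode and $\theta_1^*=\theta_3^*$ in tilted mode. Summing the coordinates gives
$$\theta_3^*=\frac{\gamma m(u)-u}{K-1}\ \ \text{(frozen)},\qquad\theta_1^*=\theta_3^*=-\frac{(1-\gamma\alpha)u}K\ \ \text{(tilted)}.\tag{17}$$
We have $\theta^*(0)=0$. Except at the corner of $m$,
$$\dot\theta^*(u)=\sum_{(i,j)\in\mathcal E}\phi_{ij}(u)(e_i-e_j),\qquad c\le\phi_{ij}(u)\le C.\tag{18}$$
To see this, note that $\phi_{j,j+1}=-\sum_{i>j}\dot\theta_i^*$. In frozen mode, $\dot\theta_2^*,\dots,\dot\theta_K^*$ sum to zero and decrease in steps between $\alpha$ and $1$, which gives the bounds. In tilted mode, $\phi_{21}=-\dot\theta_1^*$ and $\dot\theta_i^*\le-(1-\gamma\alpha)/K$ for all $i\ne2$.

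**The schedule.** It begins with a *preamble* of $t_0$ independent menus, each uniform among the pairs in $\mathcal E$ and the singleton $\{2\}$. Number the subsequent rounds $n=n_0,n_0+1,\dots$. Round $n$ is masked independently with probability $e^{m(\log n)}/n$, and its menu is then a uniformly chosen pair in $\mathcal E$. Put
$$u_0=\log n_0\ge1,\qquad z_n=\theta_n-\theta^*(\log n).$$
For an edge $e=(i,j)$, write $z_e=z_i-z_j$.

### B.2 REACHING THE TARGET

**Lemma 8.** *For each $n_0$ there is $t_0$, independent of $\Lambda$ and of the controller, such that $\|z_{n_0}\|\le C\sqrt{u_0}$ with probability at least $K^{-t_0}/2$. The constant $C$ does not depend on $n_0$.*

*Proof.* We first describe an adaptive choice of menus. Keep a counter $u$, initially zero, and let $z=\theta-\theta^*(u)$. Fix a large constant $J_0$ and repeat the following until $u=u_0$.

- If some edge $e=(i,j)$ has $z_e<-J_0$, offer $\{i,j\}$. By (16), $\mathbb E_t\delta\|z\|^2\le p_ip_j(C-cJ_0)\le-p_ip_j$.
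- Otherwise raise $u$ to $\min\{u+1,u_0\}$, using no round. By (18), $\|z\|^2$ grows by at most a constant $C_1$.

The sum of $\|z\|^2$, the accumulated products $p_ip_j$, and $C_1$ times the number of remaining raises is a nonnegative supermartingale. It starts below $C_2u_0$, so it stays below $2C_2u_0$ with probability at least $1/2$.

On that event the logits remain in a bounded set, and every offered pair has $p_ip_j\ge c(u_0)>0$. The procedure therefore ends within $t_0=\lceil2C_2u_0/c(u_0)\rceil$ rounds, with $\|z\|^2\le2C_2u_0$. Fill the remaining rounds with the menu $\{2\}$, which changes no logit.

In each round, the random preamble makes the prescribed choice with conditional probability $1/(|\mathcal E|+1)\ge1/K$. □

We call the preamble *successful* when the bound in Lemma 8 holds.

### B.3 FOLLOWING THE TARGET

Let $u_1=\log n_1\in[u_0+1,\infty]$. A *barrier* is a 1-Lipschitz function $\ell$ on $[u_0,u_1]$ with $0\le\ell(u)\le\alpha u/8$. In frozen mode we also require $2\ell(u)\le\theta_3^*(u)$ wherever $m(u)<u$.

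Tracking *fails* if $\|z_n\|>\ell(\log n)$ for some $n\in[n_0,n_1]$. In frozen mode it also fails if arm 1 is pulled before round $n_1$.

**Lemma 9.** *There are $\rho\in(0,1/2]$ and $C$, independent of $n_0,n_1,\ell$, such that the conditional probability of failure given the preamble is at most*
$$Ce^{\rho\|z_{n_0}\|}\int_{u_0}^{u_1}e^{-\rho\ell(u)}\,du.$$

*Proof.* Let $\tau$ be the first index $n$ at whose start failure has occurred. Consider a round $n<\min\{\tau,n_1\}$ and put $u=\log n$. Let $\mathbb E'$ denote conditional expectation before its menu is drawn, and set $\Gamma=(1+\|z\|^2)^{1/2}\le1+\ell(u)$.

*Step 1: comparison rates.* We have $|z_i-z_j|\le\sqrt2\,\ell\le\alpha u/4$ and $m(u)\ge\alpha u$. So $\theta_i>\theta_j$ on every edge $(i,j)$. In frozen mode, a full round is possible only if $m(u)<u$. In that case
$$p_1\le e^{\theta_1-\theta_2}\le e^{-u-\theta_3^*+\sqrt2\ell}\le e^{-\ell/2}/n.\tag{19}$$
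Hence in both modes arm 2 has the largest logit in any full round. There $p_2\ge1/K$, every other arm has probability at most $n^{-1+\alpha/4}$, and arms $j\ge4$ have probability at most $n^{-1-3\alpha/4}$.

We claim that
$$c\,\frac{e^{-z_e}}n\le\mathbb E'p_ip_j\le C\,\frac{e^{-z_e}}n\quad\text{for }e=(i,j)\in\mathcal E,\qquad\Gamma\,\mathbb E'p_ip_j\le\frac Cn\quad\text{for other pairs}.\tag{20}$$

- An edge $(2,j)$ has target gap $u$. The menu is full or equals $\{2,j\}$ with total probability at least $1/K$. In either case $p_2p_j\asymp e^{-u-z_e}$.
- An edge $(j,j+1)$ with $j\ge3$ is offered as a pair with probability $\asymp e^{m(u)}/n$, and then $p_jp_{j+1}\asymp e^{-m(u)-z_e}$. Full rounds add at most $n^{-3/2}\le e^{-z_e}/n$.
- Other pairs occur only in full rounds. They have $p_ip_j\le n^{-1-\alpha/2}$, except for $\{1,2\}$ in frozen mode, where (19) applies.

This proves (20).

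*Step 2: drift.* Let $U=e^{\rho\Gamma}$. By concavity of the square root, $\delta\Gamma\le(\langle z,\delta z\rangle+\|\delta z\|^2/2)/\Gamma$, and the right side is bounded. Also $\|\delta\theta^*\|\le C/n$. Expanding the exponential gives, with $C$ independent of $\rho\le1/2$,
$$\frac{\Gamma}{\rho U}\,\delta U\le\langle z,\delta\theta\rangle+C\|\delta\theta\|^2+C\rho\frac{\langle z,\delta\theta\rangle^2}{\Gamma}-\langle z,\delta\theta^*\rangle+\frac Cn.$$
Apply (16) to the first three terms, and use $(z_i-z_j)^2/\Gamma\le2|z_i-z_j|$. Fix $\rho$ small. Then an edge $e=(i,j)$ contributes at most $p_ip_j[C+C(z_e)_+-c(z_e)_-]$, and any other pair contributes at most $C\Gamma p_ip_j$. By (18),
$$-\langle z,\delta\theta^*\rangle\le\frac1n\sum_{e\in\mathcal E}\big[C(z_e)_--c(z_e)_+\big].$$
For any $c,C>0$ there are $c',C'>0$ such that, for all real $x$,
$$e^{-x}(C+Cx_+-cx_-)+Cx_--cx_+\le C'-c'|x|.$$
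Averaging over the menu with (20) therefore gives
$$\frac\Gamma{\rho U}\,\mathbb E'\delta U\le\frac1n\Big(C-c\sum_{e\in\mathcal E}|z_e|\Big).\tag{21}$$

We may assume that $\tau>n_0$ and $\int e^{-\rho\ell}\le1$, since otherwise the lemma is trivial for large $C$. In frozen mode the preamble leaves $\theta_1$ unchanged. By (19), $\theta_1$ then moves by at most $C\sum_ne^{-\ell(\log n)/2}/n\le C$ before $\tau$, so $|z_1|\le C$. In tilted mode the edges connect all arms. Since $z$ has zero sum, in both modes $\Gamma\le C(1+\sum_e|z_e|)$.

Thus (21) gives $\mathbb E'\delta U\le(\rho U/n)(C/\Gamma-c)$. Treating bounded and large $\Gamma$ separately, we obtain
$$\mathbb E'\delta U\le(C-cU)/n,\qquad 0<c\le1.\tag{22}$$

*Step 3: exit.* Put $w_n=\mathbb E[U_n;\tau>n]$, conditionally on the preamble. By (22),
$$w_{n+1}+\mathbb E[U_{n+1};\tau=n+1]\le(1-c/n)w_n+C/n.$$
Induction gives $w_n\le CU_{n_0}$. Partition $[u_0,u_1]$ into intervals of length between 1 and 2. Summing the last display over any one of them, say $\mathcal J$, gives $\mathbb E[U_\tau;\log\tau\in\mathcal J]\le CU_{n_0}$.

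At a barrier crossing $U_\tau\ge e^{\rho\ell(\log\tau)}$. Since $\ell$ is Lipschitz, the probability of failing by a crossing is at most $CU_{n_0}\int e^{-\rho\ell}$. In frozen mode, (19) bounds the probability of failing by a pull of arm 1 by $C\int e^{-\ell/2}\le C\int e^{-\rho\ell}$. □

**Enforcing the budget.** Below, any mask that would exceed the stated budget is replaced by a full round. The resulting schedule is still oblivious. On the events we consider no replacement occurs, so their probabilities are unaffected.

### B.4 PROOF OF THEOREM 2(b)

Let $\bar n$ be large. Use frozen mode with $\alpha=1/(2\gamma)$ and $\Lambda=\alpha\log\bar n$. By (17), $\theta_3^*(u)\ge0$ for $u\le\log\bar n$. Wherever $m(u)<u$, it equals $(\log\bar n-u)/(2K-2)$. So for $J>0$ and $n_1=\lfloor e^{-J}\bar n\rfloor$, the function
$$\ell(u)=\min\Big\{\frac{\alpha u}8,\ \frac{\log\bar n-u}{4K}\Big\}$$
is a barrier. After a successful preamble, tracking fails with probability at most
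$$Ce^{C\sqrt{u_0}}\big(e^{-\rho\alpha u_0/8}+e^{-\rho J/(4K)}\big).$$
Choose $n_0$ and then $J$, both independent of $\bar n$, to make this at most $1/4$.

From round $n_1$ onward, offer only full menus. The expected number of masks after the preamble is at most $\sum_{n\le\bar n}(\bar nn)^\alpha/n\le2\gamma\bar n^{1/\gamma}$. By Markov's inequality, with conditional probability at least $1/2$ tracking succeeds and at most $t_0+8\gamma\bar n^{1/\gamma}$ rounds are masked in total.

On this event $\|z_{n_1}\|\le C$, so
$$O:=\sum_{i\ne2}e^{\theta_i-\theta_2}\le C_3/\bar n$$
at round $n_1$. We have $1-p_2\le O$, and a pull of arm 2 raises $\log O$ by at most $2\eta_+MO$. Take a small constant $c_3\le1$. By induction, $O\le2C_3/\bar n$ along $\lfloor c_3\bar n\rfloor$ consecutive pulls of arm 2. Such a run therefore has conditional probability at least $1-2c_3C_3\ge1/2$.

Thus the expected regret by time $t_0+2\bar n$ is at least $c\bar n$. Choosing $\bar n$ to be a small constant multiple of $\min\{T,B^\gamma\}$ respects both the horizon and the budget. This proves the claim when that minimum is large. When it is bounded, use no masks and the bound $R_T\ge R_1>0$. □

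### B.5 PROOF OF THEOREM 3(b)

Use frozen mode with $\Lambda=0$ and $n_1=\infty$. Then $\theta_3^*(u)=(\gamma\alpha-1)u/(K-1)$, so $\ell(u)=\epsilon u$ is a barrier for small $\epsilon>0$. After a successful preamble, the failure probability is at most $Ce^{C\sqrt{u_0}-\rho\epsilon u_0}/\epsilon$. This is at most $1/4$ for large $n_0$.

The masks after the preamble are independent, with probabilities $n^{\alpha-1}$. By the strong law, $\sup_tN_t/t^\alpha<\infty$ almost surely. Choose $B$ so that this supremum exceeds $B$ with conditional probability at most $1/4$.

With probability at least $K^{-t_0}/4$, the budget then holds and arm 1 is never pulled. On this event $\widehat R_T\ge\Delta_2(T-BT^\alpha)$. □

### B.6 NECESSITY IN THEOREM 1

First suppose $\gamma\alpha<1$. Use tilted mode with $\eta=\eta_+$, $n_1=\infty$ and $\ell(u)=\epsilon u$, where $0<\epsilon\le\alpha/8$. Choose $n_0$ and $B$ as in B.5. With positive $\mathbb Q$-probability, tracking never fails and the budget always holds.

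Since $\delta\theta_1=\eta Y_t(\mathbf 1\{I_t=1\}-p_1)$, the logarithm of (15) equals
$$-\frac\lambda\eta\,\delta\theta_1+\zeta_t,\qquad\zeta_t=-\lambda Y_tp_1-\log(1-\lambda\mu_2p_1).$$
Arm 2 always pays $\mu_2$, so $|\zeta_t|\le Cp_1(p_1+\mathbf 1\{I_t\ne2\})$.

Every menu containing arm 1 also contains arm 2. Before tracking fails, such a menu has $1-p_2\le Kn^{-3/4}$ in round $n$. The conditional $\mathbb Q$-expectation of $|\zeta|$ is therefore at most $Cn^{-3/2}$, which is summable. The preamble contributes a bounded amount. Hence, for some constant $C_4$, the following hold together with positive $\mathbb Q$-probability: tracking never fails, the budget always holds, and $\sum_t|\zeta_t|\le C_4$.

Let $E_T$ be the event that these three conditions hold through the first $T$ rounds. Then $\mathbb Q(E_T)\ge c$ for all $T$. On $E_T$, (17) and the barrier bound the likelihood ratio of those rounds:
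$$\log\frac{d\mathbb Q}{d\mathbb P}\le\chi\log T+C,\qquad\chi=\frac\lambda\eta\Big(\frac{1-\gamma\alpha}K+\epsilon\Big).$$
Thus $\mathbb P(E_T)\ge cT^{-\chi}$. On $E_T$ there are $T-O(T^\alpha)$ full rounds, each with $\theta_2>\theta_1$ and hence $q_t\ge1/2$. For large $T$,
$$R_T\ge\Delta\,\mathbb E\sum_{t<T}\mathbf 1\{S_t=[K]\}q_t\ge cT^{1-\chi}.$$
As $\varepsilon,\epsilon\to0$, the exponent $1-\chi$ tends to $1-(1-\gamma\alpha)\eta_c/\eta_+=\beta$. This proves the stated lower bound, and with it necessity for $\gamma\alpha<1$.

If $\gamma\alpha\ge1$, choose $0<\alpha'<1/\gamma$ with $(1-\gamma\alpha')\eta_c<\eta_+$. Since $\mathcal M(\alpha',B)\subseteq\mathcal M(\alpha,B)$, the case just proved shows that the interval is not $\alpha$-safe. □
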